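# The price of max-stability in principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinbott and Janßen introduced a principal component analysis (PCA) for max-stable random vectors that encodes and decodes by max-linear maps. Unlike in the Gaussian case, a vector generated by $r$ latent factors need not be recoverable from $r$ components. We determine how many components are needed. For $d$-variate vectors with standard Fréchet margins and $r\ge3$ possibly dependent factors, the worst-case error with $p$ components is $(d-p)p^{-1/(r-2)}$, up to absolute constants. For arbitrary max-stable vectors with standard margins, we compare the error with $L$ times that of the best approximation by $r\geq 3$ factors. The optimal remainder per coordinate tends to $1-L/2$ for $L<2$, is of order $p^{-1/(r-1)}$ for $2\le L<3$, and is of order $p^{-1/(r-2)}$ for $L\ge3$. The lower bounds extend to all deterministic encoders and decoders that keep the data, the encoding and the reconstruction jointly max-stable with 1-Fréchet margins, because such maps must be max-linear. Finally, we compute the error exactly for the logistic model, and for a model with $O(\log d)$ factors that is as hard to compress as $d$ independent variables.

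## 1 Introduction

High-dimensional data are often described by a small number of latent factors, and PCA is the standard way to exploit such a structure. If a Gaussian vector has the form $X=AZ$ with an $r$-dimensional vector $Z$, then $r$ linear combinations of the entries of $X$ recover it exactly. The number of factors and the number of principal components therefore need not be distinguished.

Several versions of PCA have been developed for multivariate extremes, see [5, 10] and the overview [4]. Latent factor models for extremes have been studied as well, recently in [1] under the assumption that every factor appears as an observed coordinate. The max-stable PCA of Reinbott and Janßen [14] encodes a max-stable vector $X$ in $p$ max-linear combinations and reconstructs it by a second max-linear map, so that max-stability is preserved throughout. It is related to the algebraic approach of [15], in which the approximating vector need not be a function of $X$.

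By Theorem 1 of [14], the reconstruction is perfect exactly when $p$ coordinates of $X$ generate all the others. Example 1 of that paper has three factors and cannot be recovered from four components, and its Discussion notes that this obstruction persists for arbitrarily large $d$. These statements concern zero error. They leave open whether a few more components make the error small, and whether other encoders would do better.

We answer both questions. Every deterministic encoder that preserves joint max-stability with 1-Fréchet margins is max-linear (Theorem 1). For standard margins and $r\ge3$ factors, the number of components needed for an error of $\epsilon$ per coordinate lies, in the worst case, between $(c/\epsilon)^{r-2}$ and $(C/\epsilon)^{r-2}$ (Theorem 2). When the factor model holds only approximately, the optimal oracle inequality changes its form at the leading constants 2 and 3 (Theorem 3). We also give two exact solutions of the optimization problem. One of them (Theorem 5) explains why the simulations for the logistic model in [14] show no elbow. To our knowledge, no rate relating max-stable PCA to the number of factors was known.

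Some of our arguments have antecedents elsewhere. The constant 2 comes from the classical argument for representing a cluster by its best member. See [6] for its use in rank-one approximation, and for the failure of column selection for Boolean matrices of higher rank. Saving one dimension by keeping extreme points along one direction is familiar from approximate Pareto sets [13]. The lower bound in Theorem 2 is a quantitative form of the description of extremal generators as minimal elements in [3]. Theorem 4 uses sets with small intersections, as in superimposed codes [11]. The proof of Theorem 1 uses the distinction between Poisson points that attain a maximum and those that stay hidden, compare [9, 16].

Section 2 collects background material. Section 3 characterizes the encodings that preserve max-stability, Section 4 contains the rates for factor models, and Section 5 gives the exact solutions. Section 6 concludes. The proofs are in the supplementary Sections S.1 and S.2.

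## 2 Background

### 2.1 Notation and conventions

Maxima and minima are written $\vee$ and $\wedge$, and $x_+=x\vee0$. We put $[d]=\{1,\dots,d\}$ and $0/0=0$. The $i$th row of a matrix $H$ is $H_i$. For non-negative matrices, $(B\diamond W)_{il}=\bigvee_jB_{ij}W_{jl}$, and the same product is used for vectors of functions or random variables. The $\vee$-span of $g_1,\dots,g_n$ consists of all $\bigvee_ja_jg_j$ with $a_j\ge0$. The symbol $\|\cdot\|$ denotes the $L^1$ norm of a function or the sum norm of a vector.

### 2.2 Max-stable distributions

Throughout, *max-stable* means max-stable with 1-Fréchet margins, where zero margins are allowed. By [8], $X=(X_1,\dots,X_d)$ has this property if and only if there are *spectral functions* $f_1,\dots,f_d\in L^1_+([0,1])$ with
$$\mathbb P(X\le x)=\exp\Big(-\Big\|\bigvee_{i}f_i/x_i\Big\|\Big),\qquad x\in(0,\infty)^d.$$
Equivalently, with $f=(f_1,\dots,f_d)$,
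$$X\overset d=\bigvee_{(u,s)\in\Pi}u f(s),\tag{1}$$
where $\Pi$ is a Poisson process on $(0,\infty)\times[0,1]$ with intensity $\mu=u^{-2}\,du\,ds$. The scale of $X_i$ is $\sigma(X_i)=\|f_i\|$. We call $X$ *standard* if it is max-stable and all scales equal one.

A combination $w\diamond X$ is jointly max-stable with $X$ and has spectral function $w\diamond f$. For jointly max-stable variables $Y,Y'$ with spectral functions $g,g'$, we use the distance of [7, 14],
$$\rho(Y,Y')=\|g-g'\|=2\sigma(Y\vee Y')-\sigma(Y)-\sigma(Y').\tag{2}$$
It vanishes if and only if $Y=Y'$ almost surely. For vectors, $\tilde\rho$ is the sum of the coordinatewise distances. If $Z$ is standard with independent entries, then $\rho(a\diamond Z,b\diamond Z)=\|a-b\|$.

### 2.3 Max-stable PCA

For $1\le p\le d$, the optimal error of max-stable PCA with $p$ components is
$$E_p(X)=\inf\big\{\tilde\rho(B\diamond W\diamond X,X):B\in[0,\infty)^{d\times p},\ W\in[0,\infty)^{p\times d}\big\}.$$
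Keeping $p$ coordinates and replacing the others by zero gives $E_p(X)\le d-p$ for standard $X$.

## 3 Encodings that preserve max-stability

One might hope to lower $E_p(X)$ by allowing nonlinear maps tailored to the distribution of $X$. The next result rules this out.

**Theorem 1.** *Let $(X_1,\dots,X_d,Y)$ be max-stable, and suppose that $Y=\varphi(X)$ almost surely for a measurable function $\varphi$. Then $Y=w\diamond X$ almost surely for some $w\in[0,\infty)^d$.*

Applying the theorem to each entry of the encoding, and then to each entry of the reconstruction, gives the following.

**Corollary 1.** *Let $\varphi:[0,\infty)^d\to[0,\infty)^p$ and $\psi:[0,\infty)^p\to[0,\infty)^d$ be measurable, with $p\le d$. If $(X,\varphi(X),\psi(\varphi(X)))$ is max-stable, then $\tilde\rho(\psi(\varphi(X)),X)\ge E_p(X)$.*

Our benchmark drops the requirement that the latent vector be a function of $X$.

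**Definition 1.** The **factor error** of a max-stable vector $X$ is
$$F_r(X)=\inf\tilde\rho(A\diamond Z,X),$$
where $A\in[0,\infty)^{d\times r}$ and $Z$ is an $r$-variate vector, possibly on an extended probability space, such that $(X,Z)$ is max-stable. We write $\mathcal M(d,r)$ for the class of standard vectors of the form $A\diamond Z$, with $Z$ max-stable and $r$-variate, and call them **$r$-factor models**.

*Remark.* The factors may be dependent, and $F_r(X)\le E_r(X)$ for $r\le d$. An $r$-factor model can be encoded without loss in $r$ variables if either requirement of Corollary 1 is given up.

1. A *randomized* encoder can draw $Z$ from its conditional distribution given $X$. This preserves joint max-stability. For independent factors, see the algorithm in [16].
2. If $A$ has no zero column, the *deterministic* encoder $\varphi_j(x)=\min\{x_i/A_{ij}:A_{ij}>0\}$ satisfies $A\diamond\varphi(X)=X$, see [2]. In general it does not preserve max-stability.

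The lower bounds below thus measure the cost of imposing both requirements.

## 4 Max-stable PCA of factor models

For $r\le2$, an $r$-factor model is recovered from $r$ components, since the two rows of $A$ with extreme slopes generate all the others. From three factors on, the situation is as follows.

**Theorem 2.** *For all $r\ge3$ and $1\le p\le d$,*
$$\frac1{176}\,(d-p)\,p^{-1/(r-2)}\ \le\ \sup_{X\in\mathcal M(d,r)}E_p(X)\ \le\ 54\,(d-p)\,p^{-1/(r-2)}.$$
*The lower bound holds already for independent factors.*

To guarantee an error of at most $\epsilon d$ in every dimension $d$, at least $(176\epsilon)^{-(r-2)}$ components are therefore necessary, and $\lceil(54/\epsilon)^{r-2}\rceil$ are sufficient.

In applications, a factor model will hold only approximately. For $L\ge0$, let $\Delta_L(p,r)$ be the smallest number such that
$$E_p(X)\le L\,F_r(X)+d\,\Delta_L(p,r)$$
holds for all $d\ge p$ and all standard $d$-variate $X$.

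**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all $r\ge3$ and $p\ge1$.*

*(i) If $0\le L<2$, then*
$$1-L/2\ \le\ \Delta_L(p,r)\ \le\ 1-L/2+Cp^{-1/(r-1)}.$$

*(ii) If $2\le L<3$, then*
$$c\,(3-L)^3\,p^{-1/(r-1)}\ \le\ \Delta_L(p,r)\ \le\ Cp^{-1/(r-1)}.$$

*(iii) If $L\ge3$, then*
$$c\,p^{-1/(r-2)}\ \le\ \Delta_L(p,r)\ \le\ Cp^{-1/(r-2)}.$$

The thresholds have a simple interpretation. A coordinate that is reconstructed from one other coordinate pays for its own deviation from the factor model and for that of its representative. Two representatives allow interpolation, which saves one dimension but brings in a third deviation. The theorem says that no choice of $(B,W)$ improves on these two schemes in the worst case. The next result makes them precise.

**Proposition 1.** *Let $X$ be standard, let $r\ge3$ and $1\le p\le d$, and let $(A,Z)$ be as in Definition 1. Put $\eta_i=\rho(A_i\diamond Z,X_i)$. For each of the following statements, there is a set $I\subseteq[d]$ with $|I|\le p$ for which it holds.*

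*(a) Every $X_i$ is within distance $2\eta_i+14p^{-1/(r-1)}$ of a multiple of one $X_l$ with $l\in I$.*

*(b) Every $X_i$ is within distance $3\eta_i+7776p^{-1/(r-2)}$ of a max-linear combination of at most two $X_l$ with $l\in I$. If all $\eta_i$ vanish, then $7776$ can be replaced by $54$.*

## 5 Two models without an elbow

In [14], $p$ is chosen by looking for an elbow in the plot of the estimated errors. For the two models below, $p\mapsto E_p(X)$ is exactly a straight line.

### 5.1 A max-linear model

**Theorem 4.** *For every $d\ge2$ there is $X\in\mathcal M(d,r)$ with $r=12\lceil8\log d\rceil$ independent factors such that*
$$E_p(X)=d-p\qquad\text{for all }1\le p\le d.$$

This is the largest possible error, and it equals the error for $d$ independent variables. Logarithmically many factors are necessary: for $r\ge3$, Theorem 2 with $p=d-1$ forces $r\ge2+\log(d-1)/\log54$.

### 5.2 Logistic models

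The logistic model with parameter $\beta\in(0,1)$ has distribution function $\exp\{-(\sum_ix_i^{-1/\beta})^\beta\}$ on $(0,\infty)^d$.

**Theorem 5.** *For the $d$-variate logistic model and all $1\le p\le d$,*
$$E_p(X)=(d-p)\,c_\beta,\qquad c_\beta=\big(2^{1/(1-\beta)}-1\big)^{1-\beta}-1.$$
*The minimum is attained by keeping $X_1,\dots,X_p$ and reconstructing every other coordinate by $(2^{1/(1-\beta)}-1)^{-\beta}X_1$.*

For the values $\beta=0.2,\,0.5,\,0.8$ simulated in [14, Section 6.2], $c_\beta$ is approximately $0.293$, $0.732$ and $0.987$. The fitted encoders there tend to select single coordinates. Theorem 5 shows that this is globally optimal for the true distribution.

## 6 Discussion

Max-stable PCA is optimal among all deterministic procedures that preserve joint max-stability. Even so, for a fixed small error per coordinate it can need exponentially many components in the number of factors. The absence of an elbow therefore does not exclude a small factor model. To obtain one component per factor in general, a procedure has to randomize the encoding or give up joint max-stability.

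All results concern the population error, so the lower bounds apply however $(B,W)$ is estimated. We have not optimized the numerical constants or the power of $3-L$ in Theorem 3. The selection in Proposition 1 uses the factor approximation, and we make no claim about the cost of finding one.

## S.1 Supplementary results

We need three lemmas, which are proved in Section S.2.2. The first is an entropy bound that holds for any dependence between the factors.

**Lemma S1.** *Let $q\ge1$, $g_1,\dots,g_{q+1}\in L^1_+([0,1])$ and $0<\epsilon\le1$. The elements of norm one in the $\vee$-span of these functions can be partitioned into at most $(9/\epsilon)^q$ sets of diameter at most $\epsilon$.*

**Lemma S2.** *Let $q,N\ge1$ be integers and $0<\delta\le1$. There are $N$ probability vectors in $\mathbb R^{q+1}$ with all entries in $\big[\frac{1-\delta}{q+1},\frac{1+\delta}{q+1}\big]$ and pairwise distances at least $\delta N^{-1/q}/11$.*

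The last lemma records what the lower bounds use about the number of components.

**Lemma S3.** *Let $H=B\diamond W$ with $B\in[0,\infty)^{d\times p}$ and $W\in[0,\infty)^{p\times d}$. Fix $\alpha>0$ and put $t_i=H_{ii}^\alpha/\sum_lH_{il}^\alpha$.*

*(a) There is $J\subseteq[d]$ with $|J|\le p$ such that every row of $H$ attains its maximum in a column from $J$. In particular, $t_i\le1/2$ for $i\notin J$.*

*(b) There is a partition of $[d]$ into possibly empty sets $G_1,\dots,G_p$ such that $H_{ii}=B_{ij}W_{ji}$ for $i\in G_j$. It satisfies $\sum_{i\in G_j}t_i\le1$ for every $j$.*

## S.2 Proofs

### S.2.1 Proofs of main results

**Proof of Theorem 1.** Let $f_1,\dots,f_d,g$ be finite-valued spectral functions of $(X,Y)$. If $\|f_i\|=0$, take $f_i\equiv0$ and $w_i=0$. Otherwise let $w_i$ be the largest number with $w_if_i\le g$ almost everywhere. Then $w\diamond f\le g$ almost everywhere. By (2), it suffices to show that $D=\{s:g(s)>w\diamond f(s)\}$ is a null set. Suppose it is not.

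For a point configuration $\pi$, put
$$X(\pi)=\bigvee_{(u,s)\in\pi}uf(s),\qquad Y(\pi)=\bigvee_{(u,s)\in\pi}ug(s).$$
Call $\pi$ *consistent* if these values are finite and $Y(\pi)=\varphi(X(\pi))$. By (1), $\Pi$ is almost surely consistent. The multivariate Mecke equation [12, Theorem 4.4] gives, for measurable $\Phi\ge0$,
$$\mathbb E\sum_{z_1,\dots,z_m\in\Pi\text{ distinct}}\Phi(\Pi)=\int\mathbb E\,\Phi(\Pi\cup\{z_1,\dots,z_m\})\,d\mu^m(z).$$
Take for $\Phi$ the indicator of inconsistency. It follows that, for every $m$,
$$\Pi\cup\{z_1,\dots,z_m\}\text{ is consistent }\ (\mathbb P\otimes\mu^m)\text{-almost everywhere.}\tag{S1}$$

Fix $z_0=(u_0,s_0)$ with $s_0\in D$, so that $g(s_0)>0$. For $i\in[d]$, let
$$N_i(z_0)=\{(u,s):uf_i(s)\ge u_0f_i(s_0),\ ug(s)<u_0g(s_0)\}.$$
This set has positive $\mu$-measure. If $f_i(s_0)=0$, this is seen by taking $u$ small. Otherwise $c=g(s_0)/f_i(s_0)$ exceeds $w_i$, so $\{g<cf_i\}$ has positive measure, and for each $s$ in this set the admissible $u$ form an interval of positive length.

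Moreover, $\mathbb P(Y(\Pi)<u_0g(s_0))>0$. By Tonelli's theorem, the conditions
$$s_0\in D,\qquad z_i\in N_i(z_0)\text{ for all }i\in[d],\qquad Y(\Pi)<u_0g(s_0)$$
define a set of positive $\mathbb P\otimes\mu^{d+1}$-measure. On this set, adding $z_0$ to $\Pi\cup\{z_1,\dots,z_d\}$ leaves $X$ unchanged and strictly increases $Y$. The two configurations cannot both be consistent, which contradicts (S1) for $m=d$ or $m=d+1$. ∎

**Proof of Proposition 1.** Let $f_1,\dots,f_d,g_1,\dots,g_r$ be spectral functions of $(X,Z)$. We may assume that no $g_j$ is zero, since a zero factor can be replaced by $X_1$ with zero loadings. Put $s_i=\|A_i\diamond g\|$, so that $|s_i-1|\le\eta_i$. When $s_i>0$, set
$$u_i=\frac{A_i\diamond g}{s_i},\qquad\phi_i=\frac{f_i}{s_i},\qquad\nu_i=\|\phi_i-u_i\|=\frac{\eta_i}{s_i}.$$
The zero reconstruction has error one. In each step below we may therefore assume that the chosen $\epsilon$ is at most one.

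*1. Part (a).* Coordinates with $\eta_i\ge1/2$ are reconstructed by zero. Partition the others by applying Lemma S1 to the $u_i$, with $q=r-1$ and $\epsilon=9p^{-1/q}$. From each of the at most $p$ classes, select an index $l$ with smallest $\nu_l$. For $i$ in that class,
$$\|f_i-s_i\phi_l\|\le s_i(\nu_i+\epsilon+\nu_l)\le2\eta_i+\tfrac32\epsilon,$$
which proves (a).

*2. Interpolation.* For (b), coordinates with $\eta_i\ge1/3$ are reconstructed by zero. Let $V$ be the set of remaining indices. On $V$ we have $s_i\le4/3$ and $\nu_i\le1/2$. Write
$$u_i=a_ig_r\vee b_iv_i,$$
where $v_i$ has norm one and lies in the $\vee$-span of $g_1,\dots,g_{r-1}$. Then $0\le b_i\le1$ and $(a_i,b_i)\ne(0,0)$. Order $V$ by the slope $b_i/a_i\in[0,\infty]$, breaking ties arbitrarily, and put $D_{il}=\|v_i-v_l\|$.

Suppose $l\preceq i\preceq k$ in this order. With $\lambda=a_i/a_l$ and $\lambda'=b_i/b_k$, the ordering of the slopes gives
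$$(a_i,b_i)=\lambda(a_l,b_l)\vee\lambda'(a_k,b_k).$$
Here a denominator can vanish only together with its numerator. Hence $u_i=\lambda\tilde u_l\vee\lambda'\tilde u_k$, where $\tilde u_l=a_lg_r\vee b_lv_i$ and $\tilde u_k=a_kg_r\vee b_kv_i$.

Since $\lambda b_l\le b_i\le1$, we have $\|\lambda u_l-\lambda\tilde u_l\|\le D_{il}$. As $\lambda\tilde u_l\le u_i$, this also gives $\lambda=\|\lambda u_l\|\le1+D_{il}$. Therefore
$$\|\lambda\phi_l-\lambda\tilde u_l\|\le(1+D_{il})\nu_l+D_{il}\le\nu_l+\tfrac32D_{il}.$$
The same argument applies to $k$, and so
$$\|\phi_i-(\lambda\phi_l\vee\lambda'\phi_k)\|\le\nu_i+\nu_l+\nu_k+\tfrac32(D_{il}+D_{ik}).\tag{S2}$$

*3. The exact case.* From now on $q=r-2$. If all $\eta_i$ vanish, apply Lemma S1 to the $v_i$ with $\epsilon=18p^{-1/q}$, and select the first and last index of each class. This gives at most $2(9/\epsilon)^q\le p$ indices. By (S2), every error is at most $3\epsilon=54p^{-1/q}$.

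*4. Selection in the general case.* Put $\epsilon=81p^{-1/q}$ and $\epsilon_m=(3/2)^m\epsilon$. Let $M\ge0$ be the smallest integer with $54\epsilon_M\ge1/2$. Then $\epsilon_M\le1$.

We build nested partitions $\mathcal P_0,\dots,\mathcal P_M$ of $V$, in which each class has one member as its centre. Start from singletons. At stage $m$, take the partition of Lemma S1 at scale $\epsilon_m$. Merge the current classes whose centres $l$ have $v_l$ in the same set of this partition, and keep one of these centres. Then $|\mathcal P_m|\le(9/\epsilon_m)^q$. Each index is within $D$-distance $\epsilon_0+\dots+\epsilon_m\le3\epsilon_m$ of its centre, so every class of $\mathcal P_m$ has $D$-diameter at most $6\epsilon_m$.

For each $m\le M$ and $T\in\mathcal P_m$, let $z(T)$ minimize $\nu$ on $T$, and define
$$T^*=\{i\in T:\nu_i\le\nu_{z(T)}+54\epsilon_m\}.$$
Select $z(T)$ and the first and last elements of $T^*$. The total number of selected indices is at most
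$$3\sum_{m\ge0}(9/\epsilon_m)^q\le9\,(9/\epsilon)^q\le p.$$

*5. The error.* Fix $i\in V$ and let $T_m\in\mathcal P_m$ be its class. Choose the smallest $m$ with $i\in T_m^*$, which exists because $T_M^*=T_M$. The index $i$ lies between $z=z(T_m)$ and one of the two selected ends of $T_m^*$. By (S2), these two indices approximate $\phi_i$ with error at most
$$\nu_i+\nu_z+(\nu_z+54\epsilon_m)+18\epsilon_m=\nu_i+2\nu_z+72\epsilon_m.$$
If $m=0$, this is at most $3\nu_i+72\epsilon$. If $m\ge1$, then $T_{m-1}\subseteq T_m$ and $i\notin T_{m-1}^*$, so
$$\nu_z\le\nu_{z(T_{m-1})}<\nu_i-54\epsilon_{m-1}=\nu_i-36\epsilon_m,$$
and the error is at most $3\nu_i$. Multiplying by $s_i\le4/3$ gives an error of at most $3\eta_i+96\epsilon$ for $f_i$. This proves (b). ∎

In the remaining proofs of this subsection, $H=B\diamond W$ is an arbitrary reconstruction matrix with $p$ components, and $\mathrm{err}_i=\rho(H_i\diamond X,X_i)$. The objects $J$, $G_j$ and $t_i$ are those of Lemma S3.

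**Proof of Theorem 2.** For the upper bound, use the exact case of Proposition 1(b). Enlarge $I$ to exactly $p$ indices and reconstruct these coordinates without error.

For the lower bound, apply Lemma S2 with $q=r-2$, $N=2p$ and $\delta=1$. It gives $2p$ probability vectors in $\mathbb R^{r-1}$ at pairwise distance at least $p^{-1/q}/22$. Let $x_1,\dots,x_d$ run through them cyclically. With independent standard $Z_1,\dots,Z_r$, define
$$X_i=\tfrac12Z_r\vee\tfrac12\bigvee_{j<r}x_{ij}Z_j.$$
Fix $i$, and let $\lambda=H_{il}$ with $l\in J$ be the largest entry of $H_i$. In the reconstruction of $X_i$, the coefficient of $Z_r$ is $\lambda/2$, and the other coefficients dominate $\lambda x_l/2$. Thus
$$2\,\mathrm{err}_i\ge|1-\lambda|+\|(\lambda x_l-x_i)_+\|\ge\|(x_l-x_i)_+\|=\tfrac12\|x_l-x_i\|.$$
Consequently $\mathrm{err}_i\ge p^{-1/q}/88$ whenever $x_i\notin\{x_l:l\in J\}$. Write $d=2pk+s$ with $0\le s<2p$. The number of such indices $i$ is at least $pk+(s-p)_+\ge(d-p)/2$, which gives the bound. ∎

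**Proof of Theorem 3.** *1. Upper bounds.* Summing Proposition 1 over $i$ and taking the infimum over $(A,Z)$ gives the upper bounds in (ii) and (iii). For (i), combine $E_p(X)\le d$ and $E_p(X)\le2F_r(X)+14dp^{-1/(r-1)}$ with weights $1-L/2$ and $L/2$.

*2. Lower bound in (iii).* Let $d\to\infty$ in Theorem 2, where $F_r(X)=0$.

For the other two bounds, take $\alpha=1$ in Lemma S3 and put $S_i=\sum_lH_{il}$. Then $\sum_it_i\le p$, and
$$|1-H_{ii}|+\sum_{l\ne i}H_{il}\ \ge\ 1+(1-2t_i)S_i.\tag{S3}$$
All variables $Z_j,Z_i'$ below are independent and standard.

*3. Lower bound in (i).* Let $X_i=\frac12Z_1\vee\frac12Z_i'$, so that $F_r(X)\le d/2$. Fix $i\notin J$ and put $\lambda=\max_lH_{il}\le S_i$. Since $t_i\le1/2$, (S3) gives
$$2\,\mathrm{err}_i\ge|1-\lambda|+1+(1-2t_i)\lambda\ge2-2t_i.$$
Hence $E_p(X)\ge d-2p$. Letting $d\to\infty$ yields $\Delta_L(p,r)\ge1-L/2$.

*4. Lower bound in (ii).* Put
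$$\delta=\frac{3-L}{13},\qquad d=\lceil p/\delta\rceil,\qquad\eta=\frac{\delta}{88}\,d^{-1/(r-1)}.$$
Lemma S2 gives probability vectors $x_1,\dots,x_d\in\mathbb R^r$ with entries in $[(1-\delta)/r,(1+\delta)/r]$ and pairwise distances at least $8\eta$. Define
$$X_i=\eta Z_i'\vee(1-\eta)\bigvee_{j\le r}x_{ij}Z_j.$$
Then $X$ is standard and $F_r(X)\le\eta d$. With $\xi_i=\bigvee_lH_{il}x_l$, (S3) gives
$$\mathrm{err}_i\ge(1-\eta)\|x_i-\xi_i\|+\eta\big(1+(1-2t_i)S_i\big).\tag{S4}$$
We claim that
$$\mathrm{err}_i\ge\eta(3-5\delta-4t_i)\qquad\text{for }i\notin J.\tag{S5}$$

We may assume $\mathrm{err}_i<3\eta$. Since $t_i\le1/2$ and $\eta\le1/4$, (S4) then gives $\|x_i-\xi_i\|<4\eta$. Let $\lambda=H_{il}$ with $l\in J$ be the largest entry of $H_i$. As $1-4\eta\le\|\xi_i\|\le\lambda(1+\delta)$, we have $\lambda\ge(1-4\eta)/(1+\delta)$.

If $\xi_i=\lambda x_l$, then $|1-\lambda|<4\eta$ and hence $\|x_i-x_l\|<8\eta$, which is impossible because $l\ne i$. So there are $k\ne l$ and $j$ with $H_{ik}x_{kj}>\lambda x_{lj}$. This implies $H_{ik}\ge\lambda(1-\delta)/(1+\delta)$, and therefore
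$$S_i\ge\frac{2\lambda}{1+\delta}\ge\frac{2(1-4\eta)}{(1+\delta)^2}\ge2-5\delta.$$
Inserting this into (S4) proves (S5).

Summing (S5) and using $p\le\delta d$, we obtain
$$E_p(X)\ge\eta\big((3-5\delta)(d-p)-4p\big)\ge(3-12\delta)\eta d=(L+\delta)\eta d.$$
Since $d\le2p/\delta$, it follows that $\Delta_L(p,r)\ge\delta\eta\ge\delta^3p^{-1/(r-1)}/176$. ∎

**Proof of Theorem 4.** *1. Construction.* Let $n=\lceil8\log d\rceil$. By Hoeffding's inequality, a uniformly random word of length $n$ over 12 letters agrees with a given word in more than $n/3$ places with probability at most $e^{-n/8}\le1/d$. We can thus choose $d$ words one after another such that any two agree in at most $n/3$ places. Viewing words as sets of (position, letter) pairs gives $C_1,\dots,C_d\subseteq[12n]$ with $|C_i|=n$ and $|C_i\cap C_l|\le n/3$ for $i\ne l$. With independent standard $Z_j$, define
$$X_i=\frac1n\bigvee_{j\in C_i}Z_j.$$
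The rest of the proof uses only the sizes and intersections of the $C_i$. It therefore also covers independent coordinates, which correspond to disjoint sets.

*2. Level sets.* Put $K_i(t)=\{l:H_{il}>t\}$ and $U_i(t)=\bigcup_{l\in K_i(t)}C_l$. Integrating over levels gives $\mathrm{err}_i=\int_0^\infty e_i(t)\,dt$, where
$$e_i(t)=\begin{cases}|U_i(t)\,\triangle\,C_i|/n,&t<1,\\ |U_i(t)|/n,&t\ge1.\end{cases}$$
Let $t<1$. The intersection bound has the following consequences.

- If $K_i(t)$ contains two indices other than $i$, then $|U_i(t)\setminus C_i|\ge2n-3(n/3)$, so $e_i(t)\ge1$.
- If $K_i(t)$ is empty or consists of one index other than $i$, then $e_i(t)\ge1$.
- If $K_i(t)=\{i,l\}$ with $l\ne i$, then $e_i(t)\ge2/3$.

In particular, $e_i(t)\ge1$ for $t<1$ unless $i\in K_i(t)$. For $t\ge1$, we have $e_i(t)\ge1$ whenever $K_i(t)\neq\emptyset$.

*3. The gain from one component.* We show that $\sum_{i\in G_j}(1-\mathrm{err}_i)\le1$ for every $j$. Indices with $H_{ii}=0$ have $\mathrm{err}_i\ge1$, so we may assume $W_j\ne0$. Let $i_1\ne i_2$ be the positions of the largest and second largest entries of $W_j$, and put $\theta=W_{ji_2}/W_{ji_1}\in[0,1]$. Let $i\in G_j$ with $y=H_{ii}>0$, and recall that $H_{il}\ge B_{ij}W_{jl}$, with equality for $l=i$.

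If $i\notin\{i_1,i_2\}$, then $i\in K_i(t)$ implies $i_1,i_2\in K_i(t)$. Hence $\mathrm{err}_i\ge1$.

If $i=i_1$, then $H_{ii_2}\ge\theta y$, and
$$1-\mathrm{err}_i\le(y\wedge1)-\tfrac23(\theta y\wedge1)\le1-\tfrac23\theta.$$

If $i=i_2$, then $\theta>0$ and $H_{ii_1}\ge y/\theta\ge y$. Counting also the levels above one,
$$1-\mathrm{err}_i\le\tfrac13y-(y/\theta-1)_+\le\tfrac13\theta.$$

The last two bounds are non-negative and add up to at most one, which proves the claim. Summing over $j$ gives $E_p(X)\ge d-p$. The reverse inequality was noted in Section 2.3. ∎

**Proof of Theorem 5.** Put $\alpha=1/\beta$, and let $\gamma=1/(1-\beta)$ be its conjugate exponent. We use Lemma S3 with this $\alpha$. In the logistic model, $w\diamond X$ has scale $(\sum_lw_l^\alpha)^\beta$.

*1. One coordinate.* Fix $i$, and write $t=t_i$, $s=\sigma(H_i\diamond X)$, $v=1\vee H_{ii}$ and $u=s(1-t)^\beta$. Then $H_{ii}=st^\beta$, and (2) gives
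$$\mathrm{err}_i=2(v^\alpha+u^\alpha)^\beta-s-1.\tag{S6}$$
If $t\le1/2$, put $x=(1-t)^{-\beta}\in[1,2^\beta]$. By Hölder's inequality, $2(v^\alpha+u^\alpha)^\beta\ge(2^\gamma-x^\gamma)^{1/\gamma}v+xu$. Since $xu=s$ and $v\ge1$,
$$\mathrm{err}_i\ge\ell(t):=\big(2^\gamma-(1-t)^{-\beta\gamma}\big)^{1/\gamma}-1.\tag{S7}$$
If $t>1/2$, apply Hölder's inequality with the vector $(t^{1-\beta},(1-t)^{1-\beta})$, which has $\gamma$-norm one. As $s\le vt^{-\beta}$,
$$\mathrm{err}_i\ge2t^{1-\beta}v-(2t-1)s-1\ge t^{-\beta}-1.\tag{S8}$$

*2. The gain function.* On $[0,1/2]$, the function $\chi=c_\beta-\ell$ is convex and increasing with $\chi(0)=0$, and hence superadditive. The map $x\mapsto x+(2^\gamma-x^\gamma)^{1/\gamma}$ has derivative $1-(x^\gamma/(2^\gamma-x^\gamma))^{\beta}$, which is non-negative on $[1,2^\beta]$. Comparing its values at $1$ and $(1-\tau)^{-\beta}$ gives
$$\chi(\tau)\le(1-\tau)^{-\beta}-1,\qquad0\le\tau\le\tfrac12.\tag{S9}$$
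Since $\ell(1/2)=2^\beta-1$, this implies $\chi(1/2)\le c_\beta/2$. By convexity, $\chi(t)\le c_\beta t$ on $[0,1/2]$.

*3. Summation.* We claim that $\sum_{i\in G_j}(c_\beta-\mathrm{err}_i)\le c_\beta$ for every $j$. If $t_i\le1/2$ for all $i\in G_j$, this follows from (S7), $\chi(t)\le c_\beta t$ and Lemma S3(b). Otherwise one index has $t_i=1-\tau$ with $\tau<1/2$, and the other $t_l$ in the group sum to at most $\tau$. By (S7), (S8), superadditivity and (S9), the sum is then at most
$$c_\beta-\big((1-\tau)^{-\beta}-1\big)+\chi(\tau)\le c_\beta.$$
Adding the $p$ groups gives $E_p(X)\ge(d-p)c_\beta$.

Finally, let $b=(2^\gamma-1)^{-\beta}$. For $i\ne1$, (S6) and $1+\beta\gamma=\gamma$ give
$$\rho(bX_1,X_i)=2(1+b^\alpha)^\beta-b-1=b(2^\gamma-1)-1=c_\beta.$$
So the stated reconstruction attains the bound. ∎

### S.2.2 Proofs of supplementary results

**Proof of Lemma S1.** Put $h=\epsilon/(2q)$. For each $u$ of norm one in the $\vee$-span, fix a representation $u=\bigvee_ja_jg_j$. Start with $w_0=0$, and for $j=1,\dots,q$ define
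$$k_j=\left\lfloor\frac{\|w_{j-1}\vee a_jg_j\|-\|w_{j-1}\|}{h}\right\rfloor.$$
By continuity, there is $c_j\in[0,a_j]$ such that $w_j=w_{j-1}\vee c_jg_j$ satisfies $\|w_j\|=\|w_{j-1}\|+k_jh$. Then
$$\|(a_jg_j-w_j)_+\|=\|w_{j-1}\vee a_jg_j\|-\|w_j\|\le h.$$
Consequently, $u^\circ=w_q\vee a_{q+1}g_{q+1}$ satisfies $u^\circ\le u$ and $\|u^\circ\|\ge1-qh=1-\epsilon/2$.

The functions $w_{j-1}\vee cg_j$ increase pointwise with $c$, so each is determined almost everywhere by its norm. By induction, $(k_1,\dots,k_q)$ determines $w_q$. If $u$ and $\tilde u$ have the same tuple, then one of $u^\circ,\tilde u^\circ$ dominates the other. Hence $\|u\wedge\tilde u\|\ge1-\epsilon/2$, and
$$\|u-\tilde u\|=2-2\|u\wedge\tilde u\|\le\epsilon.$$
Finally, $h\sum_jk_j=\|w_q\|\le1$, so the number of tuples is at most
$$\binom{\lfloor2q/\epsilon\rfloor+q}{q}\le\big(e(1+2/\epsilon)\big)^q\le(9/\epsilon)^q.\qquad∎$$

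**Proof of Lemma S2.** Let $K$ be the set of $y\in\mathbb R^q$ whose partial sums all lie in $[0,1]$. It has volume one and is contained in $[-1,1]^q$. A sum-norm ball of radius $R=qN^{-1/q}/(2e)$ has volume $(2R)^q/q!\le1/N$. We can therefore choose successively $N$ points of $K$ at pairwise distance at least $R$.

Append to each point the entry $y_{q+1}=-\sum_{j\le q}y_j\in[-1,0]$, and put $x_j=(1+\delta y_j)/(q+1)$. The resulting probability vectors have the required entries. Their distances are at least $\delta R/(q+1)\ge\delta N^{-1/q}/(4e)$, and $4e<11$. ∎

**Proof of Lemma S3.** (a) Let $J$ contain one position of a largest entry from each row of $W$. Then
$$\max_lH_{il}=\max_jB_{ij}\max_lW_{jl}=\max_{l\in J}H_{il}.$$
For $i\notin J$, some other entry of $H_i$ is thus at least $H_{ii}$, which gives $t_i\le1/2$.

(b) Assign $i$ to an index $j$ that attains the maximum in $H_{ii}=\bigvee_jB_{ij}W_{ji}$. If $H_{ii}=0$, then $t_i=0$. Otherwise $H_{il}\ge B_{ij}W_{jl}$ gives $t_i\le W_{ji}^\alpha/\sum_lW_{jl}^\alpha$. Summing over $i\in G_j$ completes the proof. ∎
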